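# Optimal convergence radii for the deformed Halley method in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local convergence of the deformed Halley method, with parameters $\alpha\ne0$ and $\lambda>0$, in real Banach spaces. Argyros and George obtained a convergence ball from a center-Hölder condition, a Hölder condition and a bound $M$ on the first derivative, subject to $M|1+\alpha|<1$. This restriction excludes the third-order case $\alpha=1$. We remove the bound and the restriction, make the Hölder condition optional, and allow general moduli of continuity. For a sufficiently large domain, the resulting radius has the following optimality properties. Under the center condition alone, it is the best radius valid in all real Banach spaces, for every $\alpha\neq0$ and $\lambda>0$. Under both Hölder conditions, with exponent $p$, it is the best radius in each nonzero real Banach space for all $\alpha>0$ and for an explicit range of $\alpha<0$. For the remaining $\alpha<0$ it is within a factor $(7/3)^{1/p}$ of the best radius.

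**Keywords:** deformed Halley method, Banach space, local convergence, optimal radius, Hölder condition.

**MSC:** 65J15, 47J25, 49M15.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $D\subseteq X$ be open, and let $F:D\to Y$ be Fréchet differentiable. We consider the approximation of a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

A local convergence theorem specifies a ball about $x^*$ from which an iteration is guaranteed to converge. We ask for the largest such ball for the deformed Halley method (DHM),

$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=x_n+\alpha F'(x_n)^{-1}F(x_n),\qquad w_n=x_n+\lambda(z_n-x_n),\\
H_n&=\tfrac1\lambda F'(x_n)^{-1}\,[F'(w_n)-F'(x_n)],\\
x_{n+1}&=y_n+\tfrac12H_n\,(I-\tfrac12H_n)^{-1}(y_n-x_n).
\end{aligned} \tag{1.2}$$

Throughout, $\lambda>0$ and $\alpha\neq0$, since $\alpha=0$ gives Newton's method. In DHM a difference of first derivatives takes the place of the second derivative in Halley's method. Zhao and Wu [10] studied its semilocal convergence for $\alpha=1$ under conditions on $F''$.

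The closest earlier result is Theorem 2.1 of Argyros and George [2]. It assumes that $\lambda,p\in(0,1]$, that $F'(x^*)$ is invertible, and that for $x,y\in D$:

- $(\mathcal C_1)$ $\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|^p$;
- $(\mathcal C_2)$ $\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|^p$;
- $(\mathcal C_3)$ $\|F'(x^*)^{-1}F'(x)\|\le M$;
- $(\mathcal C_4)$ $M|1+\alpha|<1$.

It gives convergence, with decreasing errors, on a ball whose radius is smaller than

$$r_1=\Big(\frac{1+p}{(1+p)L_0+L}\Big)^{1/p}.$$

Related Halley-type methods are treated under first-derivative hypotheses in [3, 4]. Optimal radii for Newton's method are known under Lipschitz conditions [6, 7] and under averaged or majorant conditions [5, 8]. We know of no corresponding result for DHM.

Condition $(\mathcal C_4)$ is a serious restriction. Since $M\geq1$, it forces $-2<\alpha<0$. On the other hand, for a smooth scalar function and $e_n=x_n-x^*$, Taylor expansion gives

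$$e_{n+1}=(1-\alpha)\frac{F''(x^*)}{2F'(x^*)}\,e_n^2+O(e_n^3).$$

Thus the theorem of [2] never applies to $\alpha=1$, the only choice that has order three in general. Condition $(\mathcal C_2)$ is also restrictive. Consider

$$f(x)=x+\int_0^x \tau\sin\big(e^{1/|\tau|}\big)\,d\tau,\qquad x^*=0. \tag{1.3}$$

Here $(\mathcal C_1)$ holds with $L_0=p=1$, but $f'$ is not Hölder continuous of any order near $0$.

Theorem 2.1 below dispenses with $(\mathcal C_3)$ and $(\mathcal C_4)$, and uses $(\mathcal C_2)$ only if it is available. When the domain is large enough, it gives a radius $r$ with the following properties.

1. Under $(\mathcal C_1)$ and $(\mathcal C_2)$, with $0<L_0\le L$, the radius $r$ is optimal in every nonzero real Banach space for all $\alpha>0$ and for an explicit range of $\alpha<0$ (Theorem 2.3). For example, if $\alpha=p=1$ and $L_0=L$, the optimal radius is $(7-\sqrt{17})/(8L)$ for every $\lambda>0$.
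2. Under $(\mathcal C_1)$ alone, $r$ is the largest radius valid in all real Banach spaces, for every $\alpha\ne0$ and $\lambda>0$ (Theorem 2.4).
3. Under $(\mathcal C_1)$ and $(\mathcal C_2)$, with $0<L_0\le L$, the optimal radius never exceeds $(7/3)^{1/p}r$ (Theorem 2.5). We do not determine its exact value for the negative $\alpha$ outside the criterion of Theorem 2.3.

Several of our tools are borrowed. The order of the estimates in Theorem 2.1 follows [2]. The use of a separate center condition to bound $F'(x)^{-1}$ comes from Argyros [1], and Newton's method under a center condition is studied in [9]. Proving optimality by a periodic orbit is the device used for Newton's method in [5, 7, 8]. The main new ingredients are the extremal operators, which must attain the bounds at $x_n$ and at the auxiliary point $w_n$ simultaneously.

We write $U(x,t)$ for the open ball with center $x$ and radius $t$. Section 2 contains the convergence and optimality theorems, and Section 3 contains examples.

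## 2. Local convergence

Let $\omega_0:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\omega_0(0)=0$ and $\omega_0(r_0)=1$ for some $r_0>0$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, and zero exactly at $0$. We also allow $\omega\equiv\infty$, which means that condition (2.6) below is not imposed.

Put $s=\lambda\alpha$. For $0\le t<r_0$ define

$$\begin{aligned}
b(t)&=\int_0^1\min\{\omega((1-\theta)t),\ \omega_0(t)+\omega_0(\theta t)\}\,d\theta,\\
g_1(t)&=\frac{b(t)}{1-\omega_0(t)},\qquad g_2(t)=|1+s|+|s|\,g_1(t),\\
q(t)&=\min\{\omega(|s|(1+g_1(t))t),\ \omega_0(t)+\omega_0(g_2(t)t)\},\\
g_3(t)&=\frac{q(t)}{2\lambda(1-\omega_0(t))},\qquad g_4(t)=\frac{g_1(t)+g_3(t)}{1-g_3(t)},
\end{aligned} \tag{2.1}$$

where $g_4$ is defined only when $g_3(t)<1$. These functions are continuous, nondecreasing, and positive for $t>0$.

The function $\omega_0+b+q/\lambda$ is strictly increasing, vanishes at $0$, and exceeds $1$ near $r_0$. Hence there is a unique $r\in(0,r_0)$ with

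$$\omega_0(r)+b(r)+\frac{q(r)}{\lambda}=1. \tag{2.2}$$

Equivalently, $g_1(r)+2g_3(r)=1$. It follows that $g_1(r)<1$, $g_3(r)<\frac12$, $g_4(r)=1$, and $g_4(t)<1$ for $t<r$.

To take the domain into account, for $0<R\le\infty$ let

$$\rho=\max\big\{t\in(0,r]:\ \max\{1,g_2(t)\}\,t\le R\big\}. \tag{2.3}$$

Thus $\rho=r$ when $R$ is large enough. If $-1\le s<0$, then $g_2\le1$ on $[0,r]$ and $\rho=\min\{r,R\}$.

**Theorem 2.1.** *Let $F:D\subseteq X\to Y$ be Fréchet differentiable and let $U(x^*,R)\subseteq D$. Assume that, for $x,y\in U(x^*,R)$,*

$$F(x^*)=0,\qquad F'(x^*)^{-1}\in L(Y,X), \tag{2.4}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le\omega_0(\|x-x^*\|), \tag{2.5}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le\omega(\|x-y\|). \tag{2.6}$$

*Let $\alpha\neq0$, $\lambda>0$ and $x_0\in U(x^*,\rho)$. Then every step of DHM can be carried out, and the iterates $x_n$ stay in $U(x^*,\rho)$ and converge superlinearly to $x^*$. With $t_n=\|x_n-x^*\|$ we have*

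$$\|y_n-x^*\|\le g_1(t_n)t_n, \tag{2.7}$$

$$\|w_n-x^*\|\le g_2(t_n)t_n<R, \tag{2.8}$$

$$\|\tfrac12H_n\|\le g_3(t_n), \tag{2.9}$$

$$t_{n+1}\le g_4(t_n)t_n, \tag{2.10}$$

*and $g_4(t_n)\le g_4(t_0)<1$.*

*Proof.* DHM commutes with translations and is unchanged when $F$ is replaced by $F'(x^*)^{-1}F$. We may therefore assume that $Y=X$, $x^*=0$ and $F'(0)=I$.

Suppose that $t=t_n<\rho$, and put $P=F'(x_n)$. By (2.5) and the Neumann series, $P$ is invertible and

$$\|P^{-1}\|\le\frac1{1-\omega_0(t)}.$$

The function $\varphi(\theta)=\theta Px_n-F(\theta x_n)$ has derivative $(P-F'(\theta x_n))x_n$. We can estimate this derivative directly by (2.6), or by passing through $F'(0)$ and using (2.5). Hence

$$\|\varphi'(\theta)\|\le t\min\{\omega((1-\theta)t),\ \omega_0(t)+\omega_0(\theta t)\}.$$

Since $y_n=P^{-1}(\varphi(1)-\varphi(0))$, the mean value inequality gives

$$\|y_n\|\le\|P^{-1}\|\,b(t)\,t\le g_1(t)t, \tag{2.11}$$

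which is (2.7).

Next,

$$w_n=x_n+s(x_n-y_n)=(1+s)x_n-sy_n.$$

The second expression and (2.3) give (2.8). The first gives $\|w_n-x_n\|\le|s|(1+g_1(t))t$. Estimating $F'(w_n)-P$ in the same two ways as before, we obtain $\|F'(w_n)-P\|\le q(t)$. This proves (2.9).

Because $g_3(t)<1$, the operator $I-\frac12H_n$ is invertible, and

$$\begin{aligned}
\|x_{n+1}\|&\le\|y_n\|+\|\tfrac12H_n(I-\tfrac12H_n)^{-1}\|\,\|y_n-x_n\|\\
&\le g_1(t)t+\frac{g_3(t)}{1-g_3(t)}\,(1+g_1(t))\,t=g_4(t)t.
\end{aligned} \tag{2.12}$$

This is (2.10). By induction all steps are defined and $t_n\le g_4(t_0)^nt_0$. The convergence is superlinear because $g_4(t)\to0$ as $t\to0$. ∎

When $R=\infty$, the proof shows that the one-step estimates (2.7)–(2.10) hold whenever $t_n<r_0$ and $g_3(t_n)<1$.

We now turn to optimality. Let $\mathcal F(X)$ be the class of Fréchet differentiable maps $F:X\to X$ with $F(0)=0$ and $F'(0)=I$ that satisfy (2.5) and (2.6) for $x^*=0$, $R=\infty$. The *optimal radius* $r^*(X)$ is the supremum of all $\tau$ such that DHM is well defined and converges to $0$ for every $F\in\mathcal F(X)$ and every $x_0\in U(0,\tau)$. Theorem 2.1 shows that $r^*(X)\ge r$.

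We call $(\omega_0,\omega)$ *compatible* if $\omega$ is finite and

$$\omega(t+\tau)\le\omega(t)+\omega(\tau),\qquad \omega_0(t+\tau)\le\omega_0(t)+\omega(\tau)\qquad(t,\tau\ge0). \tag{2.13}$$

The Hölder pair $(L_0t^p,Lt^p)$ is compatible for $0<L_0\le L$ and $0<p\le1$.

For $0<t<r_0$ put $m=m(t)=1+s(1+g_1(t))$ and

$$\begin{aligned}
\hat q(t)&=\min\{\omega(|m-1|\,t),\ \omega_0(t)+\omega_0(|m|t)\},\\
\tilde q(t)&=\min\{\omega(\big||m|-1\big|\,t),\ \omega_0(t)+\omega_0(|m|t)\}.
\end{aligned}$$

Since $|m-1|=|s|(1+g_1)$ and $|m|\le g_2$, we have $0\le\tilde q\le\hat q\le q$.

**Lemma 2.2.** *Let $(\omega_0,\omega)$ be compatible, let $X\ne\{0\}$, and let $0<t<r_0$. In each of the following cases there are $F\in\mathcal F(X)$ and $x_0$ with $\|x_0\|=t$ that have the stated property.*

*(a) If $\omega_0(t)+b(t)+\tilde q(t)/\lambda\ge1$, then $x_n=(-1)^nx_0$ for all $n$.*

*(b) If $\omega_0(t)+\hat q(t)/(2\lambda)\ge1$, then $I-\frac12H_0$ is not invertible.*

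*(c) If $t\le r$ and $\hat q(t)=q(t)$, then $w_0=m(t)x_0$ and $x_1=-g_4(t)x_0$.*

*Proof.* Write $a=\omega_0(t)$ and $b=b(t)$. For $\xi\in\mathbb R$ define

$$\hat h(\xi)=\min\{\omega_0(|\xi|),\ \omega(|\xi-t|)-a\},\qquad \tilde h(\xi)=\hat h(|\xi|).$$

By (2.13), both entries of the minimum have modulus of continuity $\omega$, and $a\le\omega_0(|\xi|)+\omega(|\xi-t|)$. Hence each $h\in\{\hat h,\tilde h\}$ satisfies

$$|h(\xi)|\le\omega_0(|\xi|),\qquad |h(\xi)-h(\xi')|\le\omega(|\xi-\xi'|). \tag{2.14}$$

The definitions also give

$$h\ge h(t)=-a,\qquad\int_0^1h(\theta t)\,d\theta=b-a,$$

$$\hat h(mt)+a=\hat q(t),\qquad \tilde h(mt)+a=\tilde q(t).$$

Choose a unit vector $v\in X$ and a functional $\ell$ with $\|\ell\|=\ell(v)=1$. Let $Ex=\ell(x)v$, so that $E$ is a projection of norm one. For $0\le\kappa\le1$ put

$$F(x)=x+\kappa\Big(\int_0^{\ell(x)}h(\xi)\,d\xi\Big)v.$$

Then $F'(x)=I+\kappa h(\ell(x))E$, and (2.14) shows that $F\in\mathcal F(X)$.

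Take $x_0=tv$. We have $F'(x_0)=I-\kappa aE$ and $F(x_0)=(1-\kappa a+\kappa b)x_0$. Therefore

$$y_0=-\gamma x_0,\qquad w_0=(1+s(1+\gamma))x_0,\qquad\tfrac12H_0=\eta E,$$

where

$$\gamma=\frac{\kappa b}{1-\kappa a},\qquad \eta=\frac{\kappa\,[h((1+s(1+\gamma))t)+a]}{2\lambda(1-\kappa a)}.$$

Both $\gamma$ and $\eta$ are continuous nonnegative functions of $\kappa$ that vanish at $\kappa=0$. If $\eta\ne1$, then

$$x_1=-\frac{\gamma+\eta}{1-\eta}\,x_0. \tag{2.15}$$

(a) Take $h=\tilde h$. The hypothesis says that $\gamma+2\eta\ge1$ at $\kappa=1$, so we can choose $\kappa$ with $\gamma+2\eta=1$. Then $\eta\le\frac12$, and (2.15) gives $x_1=-x_0$. Since $F$ is odd, so is its iteration map, and the orbit has period two.

(b) Take $h=\hat h$. Now $\eta\geq1$ at $\kappa=1$, so we can choose $\kappa$ with $\eta=1$. Then $(I-\frac12H_0)v=0$.

(c) Take $h=\hat h$ and $\kappa=1$. Then $\gamma=g_1(t)$ and $\eta=g_3(t)$, and (2.15) applies. ∎

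**Theorem 2.3.** *Let $(\omega_0,\omega)$ be compatible and let $X$ be a nonzero real Banach space.*

*(a) If $\tilde q(r)=q(r)$, then $r^*(X)=r$. This is the case for every $\alpha>0$. It is also the case for $\alpha<0$ whenever*

$$m(r)\ge0\quad\text{and}\quad\omega\big((1-m(r))r\big)\le\omega_0(r)+\omega_0(m(r)r). \tag{2.16}$$

*(b) On the real line the criterion is also necessary: $r^*(\mathbb R)=r$ if and only if $\tilde q(r)=q(r)$.*

*(c) Suppose that $\lambda\alpha\notin(-1,0)$ or that $\omega_0=\omega$. For every $t\in(0,r]$, the maximum of $\|x_1\|$ over $F\in\mathcal F(X)$ and $\|x_0\|=t$ equals $g_4(t)t$. In particular, $r$ is the largest radius on which nonzero errors are guaranteed to decrease strictly.*

*Proof.* (a) If $\tilde q(r)=q(r)$, then (2.2) and Lemma 2.2(a) give a nonconvergent orbit with $\|x_0\|=r$. Hence $r^*(X)=r$.

If $\alpha>0$, then $m=g_2>1$, and so $\tilde q=q$. If $\alpha<0$ and (2.16) holds, then

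$$\tilde q(r)=\omega\big((1-m(r))r\big)=\omega\big(|s|(1+g_1(r))r\big)\ge q(r),$$

so equality holds again.

(b) Suppose that $r^*(\mathbb R)=r$. Then there are $F_j\in\mathcal F(\mathbb R)$ and points $x_0^j$ with $|x_0^j|<r+1/j$ from which DHM either breaks down or fails to converge to $0$. By Theorem 2.1, none of the resulting iterates lies in $(-r,r)$. Since $g_3(r)<\frac12$ and $g_4(r)=1$, the one-step estimates show that two steps are defined for large $j$, and that $|x_n^j|\to r$ for $n=0,1,2$.

By (2.6) and the Arzelà–Ascoli theorem, we may pass to a subsequence along which $x_0^j$ converges and $F_j\to F$, $F_j'\to F'$ locally uniformly, with $F\in\mathcal F(\mathbb R)$. The denominators in the first two steps stay bounded away from zero, by (2.5) and (2.9). In the limit we obtain two DHM steps for $F$ with

$$|x_0|=|x_1|=|x_2|=r.$$

Thus equality holds throughout (2.12) for $n=0,1$. Since $g_1(r)$ and $g_3(r)$ are positive, this forces

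$$|y_n|=g_1(r)r,\qquad |y_n-x_n|=(1+g_1(r))r,\qquad\tfrac12H_n=g_3(r).$$

Equality in (2.11) then gives $F'(x_n)=1-\omega_0(r)$. It also follows that $y_0=-g_1(r)x_0$, $w_0=m(r)x_0$ and $x_1=-x_0$. Consequently,

$$F'(r)=F'(-r)=1-\omega_0(r),\qquad F'(w_0)-\big(1-\omega_0(r)\big)=q(r).$$

The distance from $w_0$ to the nearer of the points $\pm r$ is $\big||m(r)|-1\big|\,r$. Apply (2.6) to $w_0$ and that point, and apply (2.5) at $w_0$. The two bounds give $q(r)\le\tilde q(r)$, hence equality. The converse is part (a).

(c) If $s\notin(-1,0)$, then $|m|=g_2$, so $\hat q=q$. If $\omega_0=\omega$, subadditivity gives $\hat q(t)=\omega(|m-1|t)\ge q(t)$, so again $\hat q=q$. The assertions follow from (2.10), Lemma 2.2(c) and $g_4(r)=1$. ∎

When $-1<s<0$, a scalar example cannot make $\|w_n-x_n\|$ and $\|w_n-x^*\|$ maximal at the same time. In the plane with the $\ell_1$ norm, denoted $\ell_1^2$, this is possible. Under the center condition alone, it leads to optimality for all parameters.

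**Theorem 2.4.** *Let $\omega\equiv\infty$. Then $r^*(\ell_1^2)=r$ for every $\alpha\ne0$ and $\lambda>0$. More precisely, for each $t\in(r,r_0)$ there is a continuously differentiable $F\in\mathcal F(\ell_1^2)$ for which DHM has an orbit of period four on the sphere $\|x\|=t$.*

*Proof.* Let $e_1,e_2$ be the standard basis, and put $a=\omega_0(t)$, $b=b(t)$, $x_0=te_1$. With $\Omega(\xi)=\int_0^\xi\omega_0(|\tau|)\,d\tau$, define

$$J(\xi_1,\xi_2)=(-\xi_2,\xi_1),\qquad T(\xi_1,\xi_2)=(0,\xi_1-\xi_2),$$

$$\Psi(\xi_1,\xi_2)=(\Omega(\xi_2),-\Omega(\xi_1)).$$

The map $J$ is an isometry, $\|T\|=1$, $Te_1=e_2$ and $Te_2=-e_2$. The map $\Psi$ is continuously differentiable and commutes with $J$. Moreover,

$$\|\Psi'(x)\|\le\omega_0(\|x\|),\qquad\Psi(x_0)=(a-b)te_2.$$

*Step 1: choice of the data.* For $0\le\kappa\le1$ put

$$\gamma=\frac{\kappa b}{1-\kappa a},\quad w=t(1+s,-s\gamma),\quad d=\omega_0(\|w\|),\quad\eta=\frac{\kappa(a+d)}{2\lambda(1-\kappa a)}.$$

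At $\kappa=0$ we have $\gamma+2\eta=0$. At $\kappa=1$ we have $\|w\|=g_2(t)t$, and hence $\gamma+2\eta=g_1(t)+2g_3(t)>1$. Fix $\kappa\in(0,1)$ with $\gamma+2\eta=1$. Then $0<\gamma<1$ and $0<\eta<\frac12$.

The point $w$ lies on neither coordinate axis unless $s=-1$, in which case $w=\gamma te_2$. Therefore the eight points $J^kx_0$ and $J^kw$, $0\le k\le3$, are nonzero and distinct. To each such point $u$ assign the operator

$$T_u=\begin{cases}\kappa a\,J^kTJ^{-k},&u=J^kx_0,\\ -\kappa d\,J^kTJ^{-k},&u=J^kw.\end{cases}$$

In both cases $\|T_u\|=\kappa\omega_0(\|u\|)$.

*Step 2: interpolation.* We use a standard logarithmic cutoff. Take a smooth $\chi_0:\mathbb R\to[0,1]$ with $|\chi_0'|\le1$ that equals $0$ on $(-\infty,0]$ and $1$ on $[2,\infty)$. For $\delta>0$ set $\chi(\tau)=\chi_0(\delta\ln(\delta/\tau))$ and $\chi(0)=1$. Then $\chi=1$ near $0$, $\chi=0$ on $[\delta,\infty)$, and $|\tau\chi'(\tau)|\le\delta$.

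Writing $|\cdot|_2$ for the Euclidean norm, define

$$F(x)=x+\kappa\Psi(x)+\sum_u\chi(|x-u|_2)\,\big(T_u-\kappa\Psi'(u)\big)(x-u).$$

For small $\delta$, the discs $|x-u|_2\le\delta$ are disjoint and do not contain $0$. Then

$$F(0)=0,\quad F'(0)=I,\quad F(u)=u+\kappa\Psi(u),\quad F'(u)=I+T_u.$$

Outside the discs, (2.5) is immediate. On the disc about $u$, with $\chi$ evaluated at $|x-u|_2$,

$$F'(x)-I=(1-\chi)\kappa\Psi'(u)+\chi T_u+\kappa\big(\Psi'(x)-\Psi'(u)\big)+O(\delta).$$

The norm of the right side is at most $\kappa\omega_0(\|u\|)+o(1)$ as $\delta\to0$, uniformly on the disc. Since $\kappa<1$ and $\omega_0(\|u\|)>0$, it is at most $\omega_0(\|x\|)$ for small $\delta$. For such $\delta$ we have $F\in\mathcal F(\ell_1^2)$.

*Step 3: the orbit.* Let $P=F'(x_0)=I+\kappa aT$. Then $Pe_2=(1-\kappa a)e_2$ and $Px_0-F(x_0)=\kappa bte_2$. It follows that

$$y_0=\gamma te_2,\qquad w_0=w,\qquad\tfrac12H_0=-\eta T.$$

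The last line of (1.2) now gives

$$x_1=(I-\tfrac12H_0)^{-1}\big(y_0-\tfrac12H_0x_0\big)=\frac{\gamma+\eta}{1-\eta}\,te_2=Jx_0.$$

The prescribed values and derivatives are equivariant under $J$. Hence $x_n=J^nx_0$ for every $n$. Letting $t\downarrow r$ gives $r^*(\ell_1^2)\le r$. ∎

The next result covers all parameters in the Hölder case, including those outside the criterion of Theorem 2.3(a).

**Theorem 2.5.** *Let $\omega_0(t)=L_0t^p$ and $\omega(t)=Lt^p$, where $0<L_0\le L$ and $0<p\le1$. For every $\alpha\ne0$, every $\lambda>0$ and every nonzero real Banach space $X$,*

$$r\le r^*(X)\le(7/3)^{1/p}\,r.$$

*Proof.* Only the upper bound needs proof. With $K=L/L_0$ we have $b=\beta\omega_0$, where

$$\beta=\int_0^1\min\{K(1-\theta)^p,\ 1+\theta^p\}\,d\theta\le2. \tag{2.17}$$

Put $r_N=((1+\beta)L_0)^{-1/p}$. Since $\tilde q\geq0$, Lemma 2.2(a) applies at $r_N$, so $r^*(X)\le r_N$. We may therefore assume that $t=(7/3)^{1/p}r<r_N$.

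Write $a=\omega_0(r)$ and $A=\omega_0(t)=7a/3$. Then $g_1(t)<1$ and $(1+\beta)a<3/7$. By (2.2) and the inequality $\beta-1\le(1+\beta)/3$,

$$a+\frac{q(r)}{2\lambda}=\frac{1-(\beta-1)a}{2}\ge\frac37.$$

The function $q(\tau)/\tau^p$ is nondecreasing, so

$$A+\frac{q(t)}{2\lambda}\ge1. \tag{2.18}$$

If $s\notin(-1,0)$, then $\hat q(t)=q(t)$, and Lemma 2.2(b) applies.

Now let $-1<s<0$. Then $g_2(t)\le1$, and so $q(t)\le2A$. There are two cases.

If $m(t)\ge0$, then $\tilde q(t)\ge\min\{q(t),A\}\ge q(t)/2$. By (2.18), Lemma 2.2(a) applies.

If $m(t)<0$, then $|m(t)|=|s|g_1(t)-(1+s)<g_1(t)<1$. Hence

$$\tilde q(t)\ge A(1-g_1(t))^p\ge A(1-g_1(t)).$$

From (2.18) and $q(t)\le2A$ we get $A/\lambda\ge1-A$. Therefore

$$\tilde q(t)/\lambda\ge(1-A)(1-g_1(t))=1-A-b(t),$$

and Lemma 2.2(a) applies again. In all cases $r^*(X)\le t$. ∎

**Remark 2.6.**

(a) *The Hölder case.* Let $\theta_*\in[0,1)$ solve $K(1-\theta)^p=1+\theta^p$. Then

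$$\beta=\theta_*+\frac{\theta_*^{1+p}+K(1-\theta_*)^{1+p}}{1+p}.$$

Condition (2.16) becomes $m(r)\ge\theta_*$. Since $g_1(r)<1$, it holds whenever $2\lambda|\alpha|\le1-\theta_*$. Also $g_4(t)=O(t^p)$, so the order of convergence is at least $1+p$.

(b) *The Lipschitz case.* For $p=1$ we have

$$\theta_*=\frac{K-1}{K+1},\qquad\beta=\frac{3K-1}{2(K+1)}.$$

The two entries of the minimum defining $q$ turn (2.2) into

$$\begin{aligned}
(1-a)(1-(1+\beta)a)&=|\alpha|Ka\,(1+(\beta-1)a),\\
\lambda(1-a)(1-(1+\beta)a)&=a\,[(1+|1+s|)(1-a)+|s|\beta a].
\end{aligned} \tag{2.19}$$

Each equation has exactly one root in $(0,1/(1+\beta))$, and $L_0r$ is the larger of these two roots. If $L_0=L$, the first equation always applies, and

$$r=\frac{4}{L\big(5+2|\alpha|+\sqrt{1+12|\alpha|+4\alpha^2}\big)}.$$

(c) *Recovering the theorem of [2].* If $(\mathcal C_3)$ is also known, then $\|y_n-x_n\|\le\mu(t_n)t_n$, where

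$$\mu=\min\{1+g_1,\ M/(1-\omega_0)\}.$$

Since $w_n=y_n+(1+s)(x_n-y_n)$, the proof of Theorem 2.1 remains valid with three changes:

- replace $g_2$ by $\min\{g_2,\ g_1+|1+s|\mu\}$;
- replace $1+g_1$ by $\mu$ in the definition of $q$;
- replace $g_4$ by $g_1+\mu g_3/(1-g_3)$, and define $r$ by $g_4(r)=1$.

In the same way, $\|z_n-x^*\|\le(g_1(t_n)+|1+\alpha|\mu(t_n))t_n$. Because $b(t)\le Lt^p/(1+p)$, the resulting bounds for $y_n$, $z_n$, $H_n$ and $x_{n+1}$ are no larger than those in [2].

On the ball of [2], the modified $g_2$ is at most $1$. This is clear for $-1\le s<0$. For $s<-1$ and $\lambda\le1$ it follows from $|1+s|\le|1+\alpha|$ and the bound for $z_n$. Thus Theorem 2.1 of [2] is recovered.

If $M\ge4/3$, these changes have no effect on $[0,r]$, because there $(1-\omega_0)(1+g_1)=1+(\beta-1)\omega_0\le4/3$.

(d) *Optimality in the presence of $(\mathcal C_3)$.* Let $(\omega_0,\omega)$ be compatible, let $\alpha<0$, and assume (2.16). The periodic orbit in Theorem 2.3(a) uses only the values of $\tilde h$ on $[-r,r]$. Replacing $\tilde h$ by $\min\{\tilde h,\omega_0(r)\}$ preserves these values and (2.14), and gives $\|F'\|\le1+\omega_0(r)$. So adding $(\mathcal C_3)$ with $M\ge1+\omega_0(r)$ does not enlarge the optimal radius.

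(e) *Size of the gain.* Fix $L_0$, $p$, $\alpha$, $\lambda$ and let $L\to\infty$. The radius of [2] is below $r_1$ and therefore tends to $0$. Our radius stays at or above its positive value for $\omega\equiv\infty$. The ratio of the two radii is thus unbounded.

(f) *The domain.* For compatible moduli, the restriction in (2.3) cannot be relaxed. If $\rho<r$, then either $\rho=R$, or $g_2(\rho)\rho=R$ with $g_2(\rho)>1$. In the second case $s\notin[-1,0]$, and Lemma 2.2(c) gives an operator with $\|x_0\|=\rho$ and $\|w_0\|=R$. Its restriction to $U(0,R)$ does not permit the first step.

## 3. Numerical examples

The first three examples are Examples 3.2–3.4 of [2]. We keep the constants used there, including $p=1$ and $\lambda=\frac12$.

**Example 3.1.** On the unit ball of $\mathbb R^3$ with the maximum norm, let

$$F(x,y,z)=\big(e^x-1,\ \tfrac{e-1}2y^2+y,\ z\big).$$

Here $x^*=0$, $L_0=e-1$ and $L=e$.

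**Example 3.2.** On the unit ball of $C[0,1]$, let

$$F(\varphi)(x)=\varphi(x)-5\int_0^1x\theta\,\varphi(\theta)^3\,d\theta.$$

Here $x^*=0$, $L_0=7.5$ and $L=15$.

**Example 3.3.** On $(-\frac12,\frac52)$, let $F(x)=x^3\ln x^2+x^5-x^4$, with $F(0)=0$. Here $x^*=1$, and we use $L_0=L=146.6629073$.

Solving (2.19) gives the following values, which are truncated. In every case $\rho=r$.

| Example | $\alpha$ in [2] | Radius reported in [2] | $r$ for that $\alpha$ | $m(r)$ | $\theta_*$ | $r$ for $\alpha=1$ |
|---|---|---|---|---|---|---|
| 3.1 | $-0.8161$ | 0.0819 | 0.1708 | 0.468 | 0.225 | 0.1561 |
| 3.2 | $-0.9412$ | 0.0065 | 0.0317 | 0.407 | 0.333 | 0.0307 |
| 3.3 | $-0.9951$ | 0.00001 | 0.002456 | 0.362 | 0 | 0.002451 |

For the three negative values of $\alpha$ we have $m(r)\ge\theta_*$. Hence Theorem 2.3(a) shows that all six new radii are optimal for the classes determined by the given $L_0$ and $L$. An individual operator may of course have a larger convergence ball. The last column lies outside the scope of [2].

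**Example 3.4.** For the function (1.3), take $\omega_0(t)=t$, $\omega\equiv\infty$ and $\alpha=\lambda=1$. Then

$$b(t)=\tfrac32t,\qquad q(t)=3t+\frac{3t^2}{2(1-t)},$$

and (2.2) becomes $8r^2-13r+2=0$. Thus DHM converges to $0$ whenever

$$|x_0|<r=\frac{13-\sqrt{105}}{16}=0.1720\ldots,$$

although both $(\mathcal C_2)$ and $(\mathcal C_4)$ fail.

## References

[1] I. K. Argyros, *A unifying local-semilocal convergence analysis and applications for two-point Newton-like methods in Banach space*, J. Math. Anal. Appl., **298** (2004), 374–397.

[2] I. K. Argyros, S. George, *Local convergence of deformed Halley method in Banach space under Holder continuity conditions*, J. Nonlinear Sci. Appl., **8** (2015), 246–254.

[3] I. K. Argyros, S. George, *Local convergence of deformed Euler–Halley-type methods in Banach space under weak conditions*, Asian-Eur. J. Math., **10** (2017), 1750086.

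[4] I. K. Argyros, S. George, R. N. Mohapatra, *Local convergence of a uniparametric Halley-type method in Banach space free of second derivative*, Adv. Nonlinear Var. Inequal., **18** (2015), no. 2, 48–57.

[5] O. P. Ferreira, *Local convergence of Newton's method under majorant condition*, arXiv:1002.4534.

[6] W. C. Rheinboldt, *An adaptive continuation process for solving systems of nonlinear equations*, Banach Center Publ., **3** (1978), 129–142.

[7] J. F. Traub, H. Woźniakowski, *Convergence and complexity of Newton iteration for operator equations*, J. Assoc. Comput. Mach., **26** (1979), 250–258.

[8] X. Wang, *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal., **20** (2000), 123–134.

[9] X. Wang, C. Li, *Convergence of Newton's method and uniqueness of the solution of equations in Banach spaces II*, Acta Math. Sin. (Engl. Ser.), **19** (2003), 405–412.

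[10] Y. Zhao, Q. Wu, *Newton–Kantorovich theorem for a family of modified Halley's method under Hölder continuity conditions in Banach space*, Appl. Math. Comput., **202** (2008), 243–251.
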